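# Optimal Competitive Ratios for Fairness-Regularized Online Optimization with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching costs couple consecutive actions, while a long-term fairness cost couples the whole episode. When both are present, existing guarantees hold only against a restricted offline benchmark. In this paper, we determine what is achievable against the unrestricted offline optimum. Let $\rho$ be the optimal competitive ratio without fairness.

First, when the burdens placed on the entities can have either sign, we prove that the optimal asymptotic ratio is exactly $\max\{\rho,\rho_g\}$ for every continuous fairness cost $g\ge0$ that vanishes somewhere. Here $\rho_g$ is the largest ratio of $g$ to its Moreau envelope. One algorithm attains this for all $g$ at once. When $g$ is a norm, $\rho_g$ is infinite, and we find the exact trade-off between multiplicative and additive loss.

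Then, we show that this impossibility disappears when burdens are non-negative. For $\ell_p$ fairness among $M$ entities, we achieve the ratio $\rho+O(\min\{p,\log M\})$ at every horizon with no additive loss, and both terms are necessary. Finally, for arbitrary convex hitting costs on $\mathbb R^N$ and any norm as the switching cost, the corresponding optimal ratio is $\Theta(N+\min\{p,\log M\})$.

## 1 Introduction

Many online systems pay for changing their decisions. The standard model charges an $m$-strongly convex hitting cost and a switching cost $\frac\beta2\|x_t-x_{t-1}\|^2$ in each round. Its optimal competitive ratio is [6]

$$\rho=\tfrac12\Big(1+\sqrt{1+4\beta/m}\Big).$$

The same decisions often place burdens, such as pollution, on several regions or groups. Li, Han, Wierman and Ren [11] model this by adding a fairness cost $g$ of the average burden vector. They construct instances on which every online algorithm has non-vanishing regret, and instances that force a competitive ratio of $\Omega(T)$ over $T$ rounds. They therefore replace the offline optimum by an $(R,\delta)$-benchmark, whose average burden must be nearly the same in every frame of $R$ rounds. Their algorithm FairOBD is asymptotically $\rho$-competitive against this benchmark.

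This leaves the original problem open. Which fairness costs admit a competitive algorithm against the true optimum? What is the best ratio? Do switching costs and fairness make each other harder?

**Contributions.** We answer these questions as follows. The benchmark is unrestricted throughout, and all lower bounds allow randomization.

| Burdens | Fairness cost | Optimal guarantee |
|---|---|---|
| Signed | any continuous $g\ge0$ with a zero | asymptotic ratio exactly $\max\{\rho,\rho_g\}$ |
| Signed | a norm with Lipschitz constant $L$ | additive loss exactly $L^2/(2mC)$ at each ratio $C\ge\rho$ |
| Non-negative | $\ell_p$ norm | between $\max\{\rho,\Omega(\min\{p,\log M\})\}$ and $\rho+O(\min\{p,\log M\})$ |
| Non-negative, with convex hitting costs and norm switching costs | $\ell_p$ norm | $\Theta(N+\min\{p,\log M\})$ |

The number $\rho_g$ is the optimal ratio when $\beta=0$. With signed burdens, the joint problem is therefore exactly as hard as the harder of its two parts. The reason is that an online algorithm can reproduce the average burden of the fairness-free offline optimum while keeping the ratio $\rho$.

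The impossibility results of [11] use burdens that cancel each other. Health costs and emissions do not cancel. For such burdens, min-max fairness adds only $O(\log M)$ to the competitive ratio.

## 2 Related Works

**Smoothed online optimization.** Online Balanced Descent was introduced in [4]. Its regularized version ROBD attains $\rho$, and this is optimal [6]. The exact ratio under quadratic growth was found recently [7]. For general convex costs with a norm as the switching cost, Sellke [15] achieves $N+1$, and Christianson [5] proves an $\Omega(N)$ lower bound in every norm. None of these works has a long-term cost. Our Lemma B.1 rearranges the potential argument of [6], and the instance in Appendix A.1 repeats their lower-bound construction.

**Online optimization with fairness and long-term constraints.** Virtual queues [14] and dual mirror descent [3] are the usual tools for long-term objectives, and [11] combines the latter with ROBD. Lechowicz et al. [10] treat switching costs together with a single long-term demand constraint. Two-stage adversaries for long-term objectives appear in [13] and [11], and we use one too. Our first algorithm runs a virtual queue against a hindsight optimum that is revised every round. The revisions are controlled by an exponential decay estimate of the kind used in predictive control [12].

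**Online load balancing.** With non-negative burdens and no other costs, the problem becomes fractional load balancing. Its ratio for $\ell_p$ norms is $\Theta(\min\{p,\log M\})$ [1, 2], and more general norms are treated in [8, 9]. We borrow the supermodular potentials of [1, 9] and the halving instance of [2]. In these works, the cost of serving a job involves no switching from the previous action.

## 3 Problem Formulation

An initial action $x_0\in\mathbb R^N$ is given. In round $t\in[T]$, the agent observes a hitting cost $f_t$ and a burden map $b_t:\mathbb R^N\to\mathbb R^M$, and then chooses $x_t$. For a sequence $y$ with $y_0=x_0$, write

$$F_t(y)=\sum_{s\le t}f_s(y_s),\qquad S_t(y)=\sum_{s\le t}d(y_s,y_{s-1}),\qquad \Lambda_t(y)=\sum_{s\le t}b_s(y_s).$$

We omit the subscript when $t=T$. As in [11], the objective is

$$\operatorname{cost}(y)=\frac{F(y)+S(y)}T+g\Big(\frac{\Lambda(y)}T\Big),\qquad \mathrm{OPT}=\min_y\operatorname{cost}(y).$$

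A sequence is *feasible* if its hitting costs are finite. The norm $\|\cdot\|$ is Euclidean.

### 3.1 Assumptions

**Assumption 3.1.** Each $f_t:\mathbb R^N\to[0,\infty]$ is proper, lower semicontinuous and $m$-strongly convex, with $m>0$. The switching cost is $d(x,x')=\frac\beta2\|x-x'\|^2$, with $\beta\ge0$. The fairness cost $g:\mathbb R^M\to[0,\infty)$ is continuous.

Infinite values encode convex action constraints, which may change over time. This assumption holds everywhere except in Theorem 5.4. We study two burden models.

**Assumption 3.2 (Signed burdens).** We have $b_t(x)=A_tx$, where $A_t$ lies in a known compact set $\mathcal A\subset\mathbb R^{M\times N}$. The columns of the matrices in $\mathcal A$ together span $\mathbb R^M$.

Let $\|\cdot\|_{\mathcal A}$ be the norm with unit ball $\operatorname{conv}\{Ax:A\in\mathcal A,\|x\|\le1\}$. Let $a$ be the largest operator norm in $\mathcal A$, and fix $D$ with $a\|v\|_{\mathcal A}\le D\|v\|$ for all $v$. If $\mathcal A$ consists of all matrices of norm at most $a$, then $\|v\|_{\mathcal A}=\|v\|/a$ and $D=1$.

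**Assumption 3.3 (Non-negative burdens).** Each coordinate of $b_t$ is convex, and is non-negative on $\operatorname{dom}f_t$. The cost $g$ is a monotone norm. There are a monotone norm $\varphi$ and numbers $\nu,r\ge1$ such that, on $\mathbb R^M_+$, we have $g\le\varphi\le\nu g$ and $\varphi^r$ has a continuous, coordinatewise non-decreasing gradient.

The last condition is the $r$-supermodularity of [9]. For $g=\|\cdot\|_p$ with $1\le p\le\infty$, take $r=\min\{p,1+\ln M\}$, $\varphi=\|\cdot\|_r$ and $\nu=e$. By [9], one can take $\nu r=O(\log M)$ for top-$k$ and Orlicz norms, and $\nu r=O(\log^2M)$ for every monotone symmetric norm.

### 3.2 Performance Metric

An instance is *$Z$-bounded* if $\|x\|\le Z$ and $\|b_t(x)\|\le Z$ for all $t$ and all $x\in\operatorname{dom}f_t$.

**Definition 3.4.** For $C\ge1$, an algorithm is *asymptotically $(C,\gamma)$-competitive* if for each $Z$ there is a sequence $\epsilon_T\to0$ such that

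$$\mathbb E\operatorname{cost}(x)\le(C+\epsilon_T)\,\mathrm{OPT}+\gamma+\epsilon_T$$

on all $Z$-bounded instances of length $T$. The *optimal asymptotic ratio* is the infimum of the $C$ achievable with $\gamma=0$.

Our lower bounds apply to this weak notion. Our upper bounds are deterministic finite-horizon inequalities that need no boundedness.

## 4 The Hardness of Long-term Fairness

Moving the average burden by $v$ can cost an offline algorithm as little as $\frac m2\|v\|_{\mathcal A}^2$. It therefore effectively faces the Moreau envelope

$$\hat g(u)=\inf_w\Big\{g(w)+\frac m2\|u-w\|_{\mathcal A}^2\Big\}.$$

An online algorithm does not know which direction will help. We measure its disadvantage by

$$\rho_g=\inf\{C\ge1:g\le C\hat g\},\qquad \gamma_g(C)=\sup_u\{g(u)-C\hat g(u)\}.$$

**Theorem 4.1.** *Under Assumption 3.2, every asymptotically $(C,\gamma)$-competitive algorithm satisfies the following.*

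1. *$C\ge\rho$.*
2. *If $\gamma=0$ and $g$ has a zero, then $C\ge\rho_g$.*
3. *If $g$ is convex and even, then $\gamma\ge\gamma_g(C)$.*

Parts 2 and 3 let late burdens cancel early ones. Without cancellation, a weaker obstruction remains: the agent does not know which entities will be burdened later.

**Theorem 4.2.** *Under Assumption 3.3, let $g=\|\cdot\|_p$ and $M,N\ge2$. Every asymptotically $(C,\gamma)$-competitive algorithm has*

$$C\ge\max\Big\{\rho,\ \tfrac14\big\lfloor\min\{p,\log_2M\}\big\rfloor\Big\},$$

*even if all burden maps are linear.*

Both theorems are proved in Appendix A.

## 5 TrackOBD and NormOBD

### 5.1 Algorithm Design

Both algorithms add a burden penalty $h_t$ to the ROBD step:

$$x_t=\arg\min_x\Big\{f_t(x)+\frac1\rho d(x,x_{t-1})+h_t(b_t(x))\Big\}.\tag{1}$$

#### 5.1.1 Tracking the hindsight burden

The offline optimum anticipates changes, and ROBD does not. Their burdens can therefore drift apart at a constant rate. This makes ROBD strictly suboptimal, even for a quadratic $g$ (Appendix A.4). TrackOBD removes the drift by feedback.

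> **Algorithm 1: TrackOBD**
>
> Set $\theta=2D\sqrt{\rho/T}$, $\eta=\theta m/(4\rho a^2)$ and $Q_0=0$. In round $t$:
>
> 1. Play (1) with $h_t(v)=\eta\langle Q_{t-1},v\rangle$.
> 2. Compute $y^{(t)}=\arg\min_y\{F_t(y)+S_t(y)\}$.
> 3. Set $Q_t=\sum_{s\le t}A_s\big(x_s-y^{(t)}_s\big)$.

#### 5.1.2 Pricing non-negative burdens

NormOBD penalizes a smoothed norm of the cumulative burden,

$$\Phi(\sigma,\Lambda)=\big(\sigma^r+\varphi(\Lambda)^r\big)^{1/r}.$$

The smoothing level follows the optimal cost of the rounds seen so far. Define

$$J_t(y)=F_t(y)+S_t(y)+g(\Lambda_t(y)),\qquad\omega_t=\min_yJ_t(y).$$

Both are non-decreasing in $t$, and $\omega_T=T\cdot\mathrm{OPT}$ because $g$ is homogeneous.

> **Algorithm 2: NormOBD**
>
> Given $\varepsilon\in(0,1]$, set $\delta=(\varepsilon/10)^3$ and $c=1/\big(e\nu(1+r\ln(1/\delta))\big)$. In round $t$:
>
> 1. Compute $\omega_t$ and set $\sigma_t=\varepsilon\omega_t/(2c)$.
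> 2. Play (1) with $h_t(v)=c\,\Phi\big(\sigma_t,\Lambda_{t-1}(x)+v\big)$.

Each algorithm solves two convex programs per round.

### 5.2 Performance Analysis

**Theorem 5.1.** *Under Assumption 3.2, let $T\ge64D^2\rho$. For every feasible $y$, TrackOBD satisfies*

$$F(x)+\frac{S(x)}\rho+\frac m{2T}\|\Lambda(x)-\Lambda(y)\|_{\mathcal A}^2\le\Big(1+8D\sqrt{\rho/T}\Big)\big(F(y)+S(y)\big).\tag{2}$$

*Consequently, for every $g$ and every $C\ge\rho$,*

$$\operatorname{cost}(x)\le\Big(1+8D\sqrt{\rho/T}\Big)\,C\cdot\mathrm{OPT}+\gamma_g(C).\tag{3}$$

Since $\gamma_g(C)\le0$ whenever $C\ge\rho_g$, Theorems 4.1 and 5.1 match.

**Corollary 5.2.** *Under Assumption 3.2, if $g$ has a zero, the optimal asymptotic ratio is exactly*

$$\max\Big\{\tfrac12\Big(1+\sqrt{1+4\beta/m}\Big),\ \rho_g\Big\}.$$

*If $g$ is convex and even, a pair $(C,\gamma)$ is achievable if and only if $C\ge\rho$ and $\gamma\ge\gamma_g(C)$.*

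TrackOBD uses neither $g$ nor $C$, so one action sequence attains all these guarantees. Two cases illustrate the result.

*Variance penalties.* Let $\mathcal A$ consist of all matrices of norm at most $a$. Let $M\ge2$ and $g(u)=\frac\lambda2\sum_i(u_i-\bar u)^2$, where $\bar u$ is the mean coordinate. Then $\hat g=g/(1+\lambda a^2/m)$, so the optimal ratio is $\max\{\rho,1+\lambda a^2/m\}$. Fairness does not raise the ratio at all until $\lambda$ exceeds $m(\rho-1)/a^2$.

*Norms.* Let $g$ be a norm and $L=\max\{g(v):\|v\|_{\mathcal A}\le1\}$. For $C\ge1$ we have $g(u)-Cg(w)\le L\|u-w\|_{\mathcal A}$. Equality holds when $w=0$ and $u$ is in an extremal direction. Hence

$$\gamma_g(C)=\max_{z\ge0}\Big\{Lz-\frac{Cm}2z^2\Big\}=\frac{L^2}{2mC}.$$

No finite ratio is possible, even with a vanishing additive term. For $\beta=0$ and $C=1$, this sharpens the $\Omega(1)$ regret bound of [11] to the exact value $L^2/(2m)$.

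**Theorem 5.3.** *Under Assumption 3.3, for every $T$, NormOBD satisfies*

$$F(x)+\frac{S(x)}\rho+\frac{g(\Lambda(x))}{19\nu r\ln(10/\varepsilon)}\le(1+\varepsilon)\,T\cdot\mathrm{OPT}.\tag{4}$$

*With $\varepsilon=\min\{1,\nu r/\rho\}$, this gives $\operatorname{cost}(x)\le(\rho+O(\nu r))\,\mathrm{OPT}$. For $\ell_p$ fairness, the ratio is $\rho+O(\min\{p,\log M\})$.*

The hidden constants are absolute. By Theorem 4.2, neither the coefficient of $\rho$ nor the order of the $\ell_p$ term can be improved.

The main difficulty is that the scale of the optimum is unknown. Prices set at many earlier scales could together charge the offline solution far more than its fairness cost. Lemma D.1 shows that these old prices can be discarded from the analysis at a small loss.

Finally, the two difficulties remain additive without strong convexity.

**Theorem 5.4.** *Let $d$ be the distance induced by any norm on $\mathbb R^N$, let each $f_t:\mathbb R^N\to[0,\infty)$ be convex, and let Assumption 3.3 hold. There is a deterministic algorithm with*

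$$\operatorname{cost}(x)\le\big(24(N+1)+112\nu r\big)\,\mathrm{OPT}.$$

*For $\ell_p$ fairness, the optimal competitive ratio is $\Theta(N+\min\{p,\log M\})$.*

The proofs are in Appendices B–E.

## 6 Conclusion

Fairness-regularized smoothed online optimization admits sharp guarantees against the unrestricted offline optimum. With signed burdens, the optimal asymptotic ratio is the larger of the switching ratio and a Moreau envelope ratio. With non-negative burdens, $\ell_p$ fairness adds an at most logarithmic term, whose order is optimal.

## 7 Limitations

The lower bounds are worst cases over action constraints, so a particular known action set may allow a better ratio. For non-negative burdens, we determine the fairness term only up to a constant factor. Against the $(R,\delta)$-benchmark, the guarantee of FairOBD can be better than ours. Both of our algorithms re-solve an offline problem of growing size, and we have not evaluated them empirically.

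# Appendix

Put $q=1-1/\rho$ and $\alpha=\beta/\rho$. Since $m\rho(\rho-1)=\beta$, we have

$$m+\alpha=m\rho,\qquad mq=\beta(1-q)^2.\tag{5}$$

Let $v_t$ be the minimizer of $f_t$. Strong convexity and non-negativity give

$$f_t(z)\ge\frac m2\|z-v_t\|^2,\qquad\|z-z'\|^2\le\frac4m\big(f_t(z)+f_t(z')\big).\tag{6}$$

## A Proof of the Lower Bounds

A round is *pinned at $z$* if $f_t(z)=0$ and $f_t=\infty$ elsewhere. All other hitting costs below are restricted to a ball that contains the comparator's actions and does not depend on $T$. The instances are thus $Z$-bounded for a fixed $Z$. Asymptotic notation refers to $T\to\infty$.

By Carathéodory's theorem, each $v\in\mathbb R^M$ is a convex combination $\sum_{i=0}^Mp_iA^iz^i$ with $A^i\in\mathcal A$ and $\|z^i\|\le\|v\|_{\mathcal A}$. A *schedule for $v$* over $n$ rounds uses the matrix $A^i$ and the action $z^i$ for $p_in+O(1)$ consecutive rounds. Its total burden is $nv+O(1)$ and its switching cost is $O(1)$, uniformly for bounded $v$.

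### A.1 Proof of Theorem 4.1, part 1

If $\beta=0$, then $\rho=1$ and there is nothing to prove. Otherwise, fix integers $n,k$ and a vector $\xi\in\mathbb R^N$ of length $R$.

A *block* starting at $z$ has $n$ rounds with hitting cost $\frac m2\|x-z\|^2$. These are followed by one round pinned at $z\pm\xi$, with a fresh uniform sign. The next block starts at the pinned point. An *epoch* starts at $0$, runs $k$ blocks, and returns to $0$ in $k$ equal pinned steps.

The agent's last action before a jump is independent of the sign. Its expected switching cost is therefore at least $\beta R^2/2$ per block.

The comparator plays $z\pm q^{n+1-i}\xi$ in round $i$ of the block. By (5), its cost for the block is at most

$$\frac{R^2}2\Big(\frac{mq^2+\beta(1-q)^2}{1-q^2}+\beta q^{2n}\Big)=\frac{\beta R^2}2\Big(\frac1\rho+q^{2n}\Big).$$

The expected squared displacement after $k$ blocks is $kR^2$. The return therefore costs $\beta R^2/2$ in expectation.

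Fill the first $T/2+O(1)$ rounds with epochs, using any fixed matrix in $\mathcal A$. Pin the remaining rounds to a schedule that brings the comparator's average burden to $O(1/T)$. Its fairness cost is then $g(0)+o(1)$.

Apply Definition 3.4, average over the signs, and let $T\to\infty$. Then divide by $R^2$ and let $R\to\infty$, which removes $\gamma$ and $g(0)$. We obtain

$$1\le C\big(1/\rho+q^{2n}+1/k\big).$$

Letting $n,k\to\infty$ gives $C\ge\rho$. ∎

### A.2 Proof of Theorem 4.1, parts 2 and 3

Fix $u,w\in\mathbb R^M$ and $\mu\in(0,1)$. For $z\in\mathbb R^M$, define an instance $I(z)$ with two stages.

- The first $\lfloor(1-\mu)T\rfloor$ rounds have hitting cost $\frac m2\|x\|^2$. Their matrices follow a schedule for $(w-u)/(1-\mu)$.
- The remaining rounds are pinned to a schedule for $z/\mu$.

Let $X$ be the agent's first-stage burden divided by $T$. It is bounded, and the law of the first-stage actions does not depend on $z$. The agent's final average burden is $X+z+O(1/T)$.

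On $I(u)$, a comparator that plays the actions of the first-stage schedule has average burden $w+O(1/T)$. Thus

$$\mathrm{OPT}(I(u))\le U+o(1),\qquad U=g(w)+\frac{m\|u-w\|_{\mathcal A}^2}{2(1-\mu)}.$$

*Part 2.* Let $g(u^\circ)=0$. Playing $0$ in the first stage shows that $\mathrm{OPT}(I(u^\circ))=o(1)$. Since $\gamma=0$, the agent's expected first-stage hitting cost is $o(T)$.

By Cauchy–Schwarz, $\|X\|_{\mathcal A}^2\le\frac1T\sum_t\|x_t\|^2$, with the sum over the first stage. Hence $X\to0$ in probability. By continuity and boundedness, the agent's expected fairness cost on $I(u)$ tends to $g(u)$, so $g(u)\le CU$. Letting $\mu\to0$ and minimizing over $w$ gives $g(u)\le C\hat g(u)$.

*Part 3.* Since $g$ is even, negating the comparator's first-stage actions gives $\mathrm{OPT}(I(-u))\le U+o(1)$. Evenness and convexity also give

$$\tfrac12\big(g(X+u)+g(X-u)\big)=\tfrac12\big(g(u+X)+g(u-X)\big)\ge g(u).$$

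Averaging over $I(u)$ and $I(-u)$ yields $g(u)\le CU+\gamma$. Let $\mu\to0$, minimize over $w$, and take the supremum over $u$. ∎

### A.3 Proof of Theorem 4.2

The construction in A.1 with zero burdens gives $C\ge\rho$.

For the other bound, let $\ell=\lfloor\min\{p,\log_2M\}\rfloor$. Take $T$ divisible by $\ell$ and split the episode into $\ell$ equal stages. Initially, $2^\ell$ entities are active.

In each stage, divide the active entities into two halves. The feasible actions are $(z,1-z,0,\dots,0)$ with $z\in[0,1]$, and the hitting cost is $\frac m2\|x\|^2$. The action places burden $Rz$ on each entity of the first half and $R(1-z)$ on each entity of the second. At the end of the stage, a uniformly random half stays active.

The last active entity receives expected burden $R/2$ in every round. Hence $\mathbb E\operatorname{cost}(x)\ge R/2$.

The comparator always burdens the half that becomes inactive. Each entity then has average burden at most $R/\ell$, and the action changes at most $\ell$ times. So

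$$\mathrm{OPT}\le2^{\ell/p}R/\ell+m/2+o(1)\le2R/\ell+m/2+o(1).$$

Letting $T\to\infty$ and then $R\to\infty$ gives $C\ge\ell/4$. ∎

### A.4 ROBD alone is suboptimal

Let $M=N=1$, $x_0=0$, $\mathcal A=[-1,1]$ and $g(u)=\lambda u^2/2$, where $0<\lambda\le m(\rho-1)$. By Corollary 5.2, the optimal ratio is $\rho$.

Fill half the episode with blocks as in A.1, whose pinned points alternate between $1$ and $0$. Use $A_t=1$ in upward blocks and $A_t=0$ in downward blocks. Pin the second half so that it cancels the comparator's burden.

ROBD stays at the minimizer until each jump and pays $\beta/2$ per block. In each upward block, its burden is below the comparator's by at least $q$. Therefore

$$\operatorname{cost}(\mathrm{ROBD})-\rho\,\mathrm{OPT}\ge\frac{\lambda q^2}{32(n+1)^2}-\frac{\rho\beta q^{2n}}{4(n+1)}-o(1).$$

For a large fixed $n$, this is bounded away from zero while $\mathrm{OPT}$ stays bounded.

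## B Two Inequalities for Balanced Descent

Given the agent's sequence $x$, define for every sequence $y$ with $y_0=x_0$

$$V_t(y)=F_t(x)+S_t(y)+\sum_{s\le t}\Big[\frac m2\|y_s-x_s\|^2-\alpha\langle x_s-x_{s-1},y_s-x_s\rangle\Big].$$

For feasible $y$, let $\Delta_t(y)=V_t(y)-F_t(y)-S_t(y)$, so that $\Delta_0(y)=0$.

**Lemma B.1.** *For every $y$, feasible or not, $V_t(y)\ge F_t(x)+S_t(x)/\rho$.*

*Proof.* The case $\beta=0$ is immediate, so assume $\rho>1$. Put $e_s=y_s-x_s$. The inequality $\|u+v\|^2\le\rho\|u\|^2+\frac\rho{\rho-1}\|v\|^2$ gives

$$\frac\alpha2\|y_s-x_{s-1}\|^2\le d(y_s,y_{s-1})+\frac{m\rho}2\|e_{s-1}\|^2.$$

Expand the left side using $y_s-x_{s-1}=(x_s-x_{s-1})+e_s$. Since $m+\alpha=m\rho$, we obtain

$$d(y_s,y_{s-1})+\frac m2\|e_s\|^2-\alpha\langle x_s-x_{s-1},e_s\rangle\ge\frac{d(x_s,x_{s-1})}\rho+\frac{m\rho}2\big(\|e_s\|^2-\|e_{s-1}\|^2\big).$$

Sum over $s\le t$ and use $e_0=0$. ∎

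**Lemma B.2.** *Let $x_t$ be given by (1). Suppose either that $h_t$ and $b_t$ are linear, or that $b_t$ satisfies Assumption 3.3 and $h_t$ is monotone and continuously differentiable on $\mathbb R_+^M$. Put $\kappa_t=\nabla h_t(b_t(x_t))$. Then, for feasible $y$,*

$$\Delta_t(y)-\Delta_{t-1}(y)\le\langle\kappa_t,\,b_t(y_t)-b_t(x_t)\rangle.\tag{7}$$

*Proof.* Let $z=x_t+\mu(y_t-x_t)$ with $\mu\in(0,1)$. Then

$$f_t(z)\le f_t(x_t)+\mu\big(f_t(y_t)-f_t(x_t)\big)-\mu(1-\mu)\frac m2\|y_t-x_t\|^2,$$

$$h_t(b_t(z))\le h_t\big(b_t(x_t)+\mu(b_t(y_t)-b_t(x_t))\big).$$

The objective in (1) is no smaller at $z$ than at $x_t$. Divide the difference by $\mu$ and let $\mu\to0$ to get

$$0\le f_t(y_t)-f_t(x_t)-\frac m2\|y_t-x_t\|^2+\alpha\langle x_t-x_{t-1},y_t-x_t\rangle+\langle\kappa_t,b_t(y_t)-b_t(x_t)\rangle.$$

This is (7). ∎

## C Proof of Theorem 5.1

Let $y^*=y^{(T)}$, $\Omega=F(y^*)+S(y^*)$ and $\zeta_t=\|y^*_t-y^{(t)}_t\|$, with $\zeta_0=0$. We first bound the revisions of the hindsight optimum.

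**Lemma C.1.** *We have $\sum_{s\le t}\|y_s^*-y_s^{(t)}\|\le\rho\zeta_t$ for every $t$, and $\sum_t\zeta_t^2\le8\Omega/m$.*

*Proof.* If $\beta=0$, all these sequences consist of the minimizers $v_s$, and both claims are trivial. Assume $\beta>0$, fix $t$, and put $w_s=\|y_s^*-y_s^{(t)}\|$.

For $1\le s<t$, each of $y^*_s$ and $y_s^{(t)}$ minimizes $f_s(z)+\beta\|z\|^2-\beta\langle z,n\rangle$, where $n$ is the sum of its two neighbors in its own sequence. This function is $(m+2\beta)$-strongly convex. Its minimizer is therefore $\frac\beta{m+2\beta}$-Lipschitz in $n$, which gives

$$(m+2\beta)w_s\le\beta(w_{s-1}+w_{s+1}).$$

By (5), $m+2\beta-\beta q=\beta/q$. Starting from $w_0=0$, induction gives $w_s\le qw_{s+1}$ for all $s<t$. Thus $\sum_{s\le t}w_s\le w_t/(1-q)=\rho\zeta_t$.

For the second claim, note that $\min(F_t+S_t)\ge\min(F_{t-1}+S_{t-1})+f_t(y_t^{(t)})$. Hence $\sum_tf_t(y_t^{(t)})\le\Omega$. Also $F(y^*)\le\Omega$, and (6) completes the proof. ∎

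*Proof of Theorem 5.1.* Let $u_t=A_t(x_t-y_t^*)$ and $\bar Q_t=\sum_{s\le t}u_s$. Lemmas B.1 and B.2 with $y=y^*$ give

$$F(x)+\frac{S(x)}\rho+\eta\sum_t\langle Q_{t-1},u_t\rangle\le\Omega.\tag{8}$$

Lemma C.1 gives $\|Q_t-\bar Q_t\|\le a\rho\zeta_t$. By (6), $\sum_t\|u_t\|^2\le\frac{4a^2}m(F(x)+\Omega)$. We also have the identity $\sum_t\langle\bar Q_{t-1},u_t\rangle=\frac12\|\bar Q_T\|^2-\frac12\sum_t\|u_t\|^2$. Together, these yield

$$\begin{aligned}\sum_t\langle Q_{t-1},u_t\rangle&\ge\frac12\|\bar Q_T\|^2-\frac12\sum_t\|u_t\|^2-\frac\rho2\sum_t\big(a^2\zeta_{t-1}^2+\|u_t\|^2\big)\\&\ge\frac12\|\bar Q_T\|^2-\frac{4\rho a^2}m\big(F(x)+2\Omega\big).\end{aligned}$$

The parameters satisfy $4\rho a^2\eta/m=\theta$ and $\eta a^2/D^2=m/(\theta T)$. Since $\bar Q_T=\Lambda(x)-\Lambda(y^*)$, substituting into (8) gives

$$(1-\theta)F(x)+\frac{S(x)}\rho+\frac m{2\theta T}\|\Lambda(x)-\Lambda(y^*)\|_{\mathcal A}^2\le(1+2\theta)\Omega.\tag{9}$$

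The function $F+S$ is $m$-strongly convex and is minimized at $y^*$. For feasible $y$, Cauchy–Schwarz therefore gives

$$\frac m{2T}\|\Lambda(y)-\Lambda(y^*)\|_{\mathcal A}^2\le\frac m2\sum_t\|y_t-y_t^*\|^2\le F(y)+S(y)-\Omega.\tag{10}$$

Add (9) and (10). Apply the triangle inequality and the scalar bound $z^2/\theta+w^2\ge(z+w)^2/(1+\theta)\ge(1-\theta)(z+w)^2$. Since $\Omega\le F(y)+S(y)$, we get

$$(1-\theta)\Big[F(x)+\frac{S(x)}\rho+\frac m{2T}\|\Lambda(x)-\Lambda(y)\|_{\mathcal A}^2\Big]\le(1+2\theta)\big(F(y)+S(y)\big).$$

The condition on $T$ means $\theta\le1/4$, so $(1+2\theta)/(1-\theta)\le1+4\theta$. This proves (2).

By the definitions of $\hat g$ and $\gamma_g$,

$$g\Big(\frac{\Lambda(x)}T\Big)\le C\,g\Big(\frac{\Lambda(y)}T\Big)+\frac{Cm}{2T^2}\|\Lambda(x)-\Lambda(y)\|_{\mathcal A}^2+\gamma_g(C).$$

For $C\ge\rho$, we also have $F(x)+S(x)\le C\big(F(x)+S(x)/\rho\big)$. Combining these two bounds with (2) for an optimal $y$ proves (3). ∎

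## D Proof of Theorem 5.3

Write $\Phi_t=\Phi(\sigma_t,\Lambda_t(x))$, with $\Phi_0=\sigma_0=0$. This sequence is non-decreasing, and $\Phi_t\ge\sigma_t$.

If $\omega_t>0$, Lemma B.2 applies with

$$\kappa_t=\frac{c\,\nabla(\varphi^r)(\Lambda_t(x))}{r\,\Phi_t^{r-1}}\ge0.$$

If $\omega_t=0$, then by (6) the sequence $v_1,\dots,v_t$ has zero hitting cost, switching cost and burden. By induction, the algorithm plays this sequence, because it makes the objective in (1) zero. In such rounds $\Phi_t=0$, and (6) shows that (7) holds with $\kappa_t=0$.

The first lemma turns a bound for one comparator into a bound for all comparators, without reference to the prices.

**Lemma D.1.** *Suppose $J_\tau(y^\circ)=\omega_\tau$ and $V_\tau(y^\circ)\le2\omega_\tau$. Then $\Delta_\tau(y)\le11\sqrt{\omega_\tau J_\tau(y)}$ for every feasible $y$.*

*Proof.* Let $P(y)=S_\tau(y)+\frac m2\sum_{s\le\tau}\|y_s-v_s\|^2$. By (6), $P\le F_\tau+S_\tau\le J_\tau$.

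Both $P$ and $V_\tau$ are quadratic polynomials in $(y_1,\dots,y_\tau)$. Both are non-negative, the latter by Lemma B.1. They have the same positive definite quadratic part

$$W(u)=\sum_{s\le\tau}\Big[\frac m2\|u_s\|^2+\frac\beta2\|u_s-u_{s-1}\|^2\Big],\qquad u_0=0.$$

Each is therefore a translate of $W$ plus a non-negative constant. The triangle inequality gives

$$\sqrt{V_\tau(y)}\le\sqrt{V_\tau(y^\circ)}+\sqrt{W(y-y^\circ)},\qquad\sqrt{W(y-y^\circ)}\le\sqrt{P(y)}+\sqrt{P(y^\circ)}.$$

Hence $\sqrt{V_\tau(y)}\le\sqrt{P(y)}+(1+\sqrt2)\sqrt{\omega_\tau}$. Both $P(y)$ and $\omega_\tau$ are at most $J_\tau(y)$, so

$$\Delta_\tau(y)\le V_\tau(y)-P(y)\le(5+4\sqrt2)\sqrt{\omega_\tau J_\tau(y)}.$$

Finally, $5+4\sqrt2<11$. ∎

The second lemma handles the recent rounds.

**Lemma D.2.** *Suppose $\tau<t$ and $\Phi_{\tau+1}>\delta\Phi_t$. Then, for every feasible $y$,*

$$\Delta_t(y)-\Delta_\tau(y)\le g(\Lambda_t(y))-c(\Phi_t-\Phi_\tau)+\frac\varepsilon2\omega_t.$$

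*Proof.* Every $s\in(\tau,t]$ has $\Phi_s>0$, and hence $\omega_s>0$. We sum (7) over these rounds and bound its two terms separately.

*The comparator's term.* Group the rounds by the value of $\lfloor r\ln(\Phi_t/\Phi_s)\rfloor$. There are at most $1+r\ln(1/\delta)$ groups. If $s'$ is the last round in the group of $s$, then $\Phi_{s'}\le e^{1/r}\Phi_s$. Since $\nabla(\varphi^r)$ is non-decreasing, $\kappa_s\le e\kappa_{s'}$ coordinatewise.

The function $\Phi(\sigma,\cdot)$ is convex and $1$-Lipschitz with respect to $\varphi$. So $\langle\kappa_{s'},v\rangle\le c\varphi(v)\le c\nu g(v)$ for $v\ge0$. Each group thus contributes at most $ec\nu\,g(\Lambda_t(y))$. By the choice of $c$,

$$\sum_{s=\tau+1}^t\langle\kappa_s,b_s(y_s)\rangle\le g(\Lambda_t(y)).$$

*The agent's term.* Since $\Phi$ is convex in $\Lambda$ and $1$-Lipschitz in $\sigma$,

$$\langle\kappa_s,b_s(x_s)\rangle\ge c\big[\Phi_s-\Phi(\sigma_s,\Lambda_{s-1}(x))\big]\ge c\big[\Phi_s-\Phi_{s-1}-(\sigma_s-\sigma_{s-1})\big].$$

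Sum over $s$ and use $c\sigma_t=\varepsilon\omega_t/2$. ∎

*Proof of Theorem 5.3.* We show by strong induction on $t$ that every feasible $y$ satisfies

$$\Delta_t(y)+\frac c2\Phi_t\le g(\Lambda_t(y))+\varepsilon J_t(y).\tag{11}$$

If $\Phi_t=0$, then $\kappa_s=0$ for all $s\le t$. So $\Delta_t(y)\le0$ and (11) holds.

Otherwise, let $\tau\in\{0,\dots,t-1\}$ be the last index with $\Phi_\tau\le\delta\Phi_t$. We claim that

$$\Delta_\tau(y)\le\frac\varepsilon4\big(c\Phi_t+J_t(y)\big).\tag{12}$$

This is clear if $\tau=0$. If $\tau\ge1$, let $y^\circ$ attain $\omega_\tau$. The induction hypothesis gives $V_\tau(y^\circ)\le(1+\varepsilon)\omega_\tau\le2\omega_\tau$, so Lemma D.1 applies. Moreover,

$$\omega_\tau=\frac{2c\sigma_\tau}\varepsilon\le\frac{2\delta}\varepsilon\,c\Phi_t=\frac{\varepsilon^2}{500}\,c\Phi_t.$$

Since $11/\sqrt{500}<1/2$ and $J_\tau\le J_t$, we get $\Delta_\tau(y)\le\frac\varepsilon2\sqrt{c\Phi_tJ_t(y)}$. The AM–GM inequality gives (12).

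Add (12) to Lemma D.2, and use $\Phi_\tau\le\delta\Phi_t$ and $\omega_t\le J_t(y)$:

$$\Delta_t(y)+\Big(1-\delta-\frac\varepsilon4\Big)c\Phi_t\le g(\Lambda_t(y))+\frac{3\varepsilon}4J_t(y).$$

Since $1-\delta-\varepsilon/4\ge1/2$, this proves (11).

Now take $t=T$ and an optimal $y$. By Lemma B.1 and $g(\Lambda(x))\le\Phi_T$,

$$F(x)+\frac{S(x)}\rho+\frac c2\,g(\Lambda(x))\le V_T(y)+\frac c2\Phi_T\le(1+\varepsilon)\omega_T.$$

Since $2/c=2e\nu(1+3r\ln(10/\varepsilon))\le19\nu r\ln(10/\varepsilon)$, this proves (4).

By (4), the competitive ratio is at most $(1+\varepsilon)\max\{\rho,19\nu r\ln(10/\varepsilon)\}$. If $\rho\le\nu r$, then $\varepsilon=1$ and this is $O(\nu r)$. Otherwise, put $z=\rho/(\nu r)=1/\varepsilon$. The ratio is then at most

$$\nu r\max\{z+1,\ 38\ln(10z)\}\le\nu r\,(z+O(1))=\rho+O(\nu r).\qquad∎$$

## E Proof of Theorem 5.4

We use the following result.

**Theorem E.1 (Sellke [15]).** *In any $N$-dimensional normed space, there is a deterministic online algorithm for convex costs $\tilde f_t:\mathbb R^N\to[0,\infty)$ whose total hitting cost is at most $\tilde\Omega$ and whose total movement is at most $N\tilde\Omega$. Here $\tilde\Omega$ is the offline minimum of hitting cost plus movement.*

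Sellke proves these two bounds for the functional Steiner point in continuous time. Both pass to discrete time by presenting each function for one time unit and playing the best point visited during that unit.

*Upper bound.* Define $J_t$ and $\omega_t$ as before, with the new switching cost. While $\omega_t=0$, staying at $x_0$ incurs no cost or burden, and the agent does so.

For $j\in\mathbb Z$, let *phase $j$* consist of the rounds with $2^{j-1}<\omega_t\le2^j$. All sums over $j$ below run over non-empty phases, so $\sum_j2^j\le4\omega_T$. Define

$$H_j(v)=2^j\Big(\frac{\varphi(v)}{4\nu r2^j}\Big)^r.$$

In round $t$ of phase $j$, let $B_{t-1}$ be the burden the agent has accumulated earlier in this phase. Give a single run of Sellke's algorithm the non-negative convex cost

$$\tilde f_t(z)=f_t(z)+H_j\big(B_{t-1}+b_t(z)\big)-H_j(B_{t-1}),$$

and play its action. Let $X_j$ be the agent's total burden in phase $j$, and let $H=\sum_jH_j(X_j)$. Theorem E.1 gives

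$$F(x)+H\le\tilde\Omega,\qquad S(x)\le N\tilde\Omega.\tag{13}$$

To bound $\tilde\Omega$, let $y^j$ attain $\omega_t$ at the last round $t$ of phase $j$, and let $Y_j$ be its burden during this phase. Then $\varphi(Y_j)\le\nu2^j$. Consider the comparator that follows $y^j$ in each phase $j$. By routing it through $x_0$ between phases, we see that its original hitting cost plus movement is at most $2\sum_j2^j$.

As in [1, 9], the non-decreasing gradient of $H_j$ lets its remaining costs telescope:

$$\sum_{t\in\text{phase }j}\big[H_j(B_{t-1}+b_t(y^j_t))-H_j(B_{t-1})\big]\le H_j(X_j+Y_j)-H_j(X_j).$$

Indeed, each summand can only increase if $B_{t-1}$ is replaced by $X_j$ plus the burden of $y^j$ earlier in the phase.

Put $z_j=\varphi(X_j)/(4\nu r2^j)$. For every $z\ge0$, we have $(z+\frac1{4r})^r\le\frac32z^r+1$. The left side is at most $1$ if $z\le3/4$, and at most $e^{1/3}z^r$ otherwise. Therefore

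$$H_j(X_j+Y_j)-H_j(X_j)\le2^j\Big[\Big(z_j+\frac1{4r}\Big)^r-z_j^r\Big]\le\frac12H_j(X_j)+2^j.$$

It follows that $\tilde\Omega\le3\sum_j2^j+H/2\le12\omega_T+\tilde\Omega/2$, so $\tilde\Omega\le24\omega_T$. Finally, $z_j\le1+z_j^r$ gives

$$g(\Lambda(x))\le\sum_j\varphi(X_j)=4\nu r\sum_j2^jz_j\le4\nu r(4\omega_T+H)\le112\nu r\,\omega_T.$$

Together with (13), this proves the upper bound.

*Lower bound.* With zero burdens, the problem is convex function chasing. This contains convex body chasing [15], whose competitive ratio is $\Omega(N)$ in every norm [5]. Randomization does not help, since playing the mean action can only lower the cost.

For the other term, repeat A.3 with $f_t=0$ and burdens $R\max\{z,0\}$ and $R\max\{1-z,0\}$, where $z$ is the first coordinate of the action. The two burdens sum to at least $R$, so the same computation gives $\Omega(\min\{p,\log M\})$. The larger of the two lower bounds has the claimed order. ∎
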